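\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.3in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\inter}{int}
\DeclareMathOperator{\diag}{diag}

\title{Structural averaged controllability of linear ensemble systems:\\
exact index, sharp degree bound, and higher moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

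\begin{document}
\maketitle

\begin{abstract}
We study sparse linear ensemble systems with $n$ states and any number of inputs. Suppose that $n\ge3$ and that the parameter distribution has at least $n-1$ support points. We show that generic polynomial entries of degree at most $n-2$ give every truncation of the averaged controllability matrix its largest possible rank, which is a bipartite matching number. This determines the least number of block columns needed for averaged controllability. Both $n-1$ and $n-2$ are sharp in the worst case. We then pass from the average to any finite family of moments that includes the means. For non-atomic parameter distributions, we give a necessary and sufficient condition for a sparsity pattern to admit a system whose set of reachable moments has nonempty interior. The known characterization of structural averaged controllability is the case of first moments.
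\end{abstract}

\section{Introduction}

Let $\mu$ be a Borel probability measure on $\Sigma:=[0,1]$. We are concerned with the linear ensemble system
\begin{equation}\label{eq:ensemble}
\frac{\partial}{\partial t}x(t,\sigma)=A(\sigma)x(t,\sigma)+B(\sigma)u(t),\qquad \sigma\in\Sigma,
\end{equation}
in which $A:\Sigma\to\R^{n\times n}$, $B:\Sigma\to\R^{n\times m}$ and the initial profile $x(0,\cdot)$ are continuous, and one integrable input $u$ drives all the individual systems. A finitely supported $\mu$ describes a finite ensemble.

The pair $(A,B)$ is \emph{averaged controllable} if the average $\int x(T,\sigma)\dd\mu$ can be given any value in $\R^n$, whatever the initial profile and the time $T>0$. For $N\ge1$, put
\[
\C_N(A,B):=\Big[\ \int B\dd\mu\quad\int AB\dd\mu\quad\cdots\quad\int A^{N-1}B\dd\mu\ \Big].
\]
Zuazua~\cite{Z} showed that $(A,B)$ is averaged controllable if and only if $\rank\C_N(A,B)=n$ for some $N$ (see also the end of the Appendix). In contrast with the case of a single system, $N=n$ need not be enough.

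A \emph{sparsity pattern} is a digraph $\G$ with state nodes $\alpha_1,\dots,\alpha_n$ and input nodes $\beta_1,\dots,\beta_m$, the latter without incoming edges. A pair is \emph{compliant} with $\G$ if $A_{ij}\equiv0$ unless $(\alpha_j,\alpha_i)$ is an edge, and $B_{ij}\equiv0$ unless $(\beta_j,\alpha_i)$ is an edge. We write $\V(\G)$ for the Banach space of continuous compliant pairs, with the uniform norm. The pairs whose entries are polynomials of degree at most $\delta$ form a finite-dimensional subspace $\V_\delta(\G)$.

We index the columns of $\C_N$ by $I_N:=\{1,\dots,m\}\times\{0,\dots,N-1\}$. For $1\le i\le n$, let
\[
W(i):=\{(j,k)\mid \G\text{ has a walk of length }k+1\text{ from }\beta_j\text{ to }\alpha_i\}.
\]
For $S\subseteq\{1,\dots,n\}$, let $W(S):=\bigcup_{i\in S}W(i)$ and $W_N(S):=W(S)\cap I_N$. Every compliant pair has $(A^kB)_{ij}\equiv0$ when $(j,k)\notin W(i)$.

We first review what is known about these patterns, and then formulate the two problems solved in this paper.

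\subsection{Structural averaged controllability}

In the spirit of Lin~\cite{L}, Gharesifard and Chen~\cite{GC} call $\G$ \emph{structurally averaged controllable} if some compliant pair is averaged controllable. Their main result~\cite[Theorem~2.11]{GC} establishes this property, for Lebesgue measure, under two assumptions. The first is:
\begin{itemize}
\item[(R)] $m=1$, the node $\alpha_1$ has a self-loop and an edge from $\beta_1$, and $\alpha_1$ is the root of a directed tree spanning the state nodes.
\end{itemize}
The second is that a Hilbert matrix with a certain staircase of entries replaced by zeros is invertible.

Chen and Gharesifard~\cite{CG} later characterized the single-input patterns, which made the second assumption unnecessary. Their condition involves the \emph{core} of $\G$, formed by the nodes that neither lie on a cycle nor can be reached from one. The strongest result to date is due to Neshaei Moghaddam, Chen and Gharesifard~\cite[Theorem~3.7]{NCG}. They allow bounded measurable entries, and assume that $\mu$ is absolutely continuous on a nonempty open subset of its support. In our notation, their result reads:

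\begin{theorem}[\cite{NCG}]\label{thm:NCG}
In this setting, $\G$ is structurally averaged controllable if and only if every $W(i)$ is nonempty and the sets $W(i)$ with $\alpha_i$ in the core have distinct representatives.
\end{theorem}

When no $W(i)$ is empty, $W(i)$ is finite exactly when $\alpha_i$ is in the core. By Hall's theorem, the condition is therefore equivalent to
\begin{equation}\label{eq:hall}
|W(S)|\ge|S|\qquad\text{for all }S\subseteq\{1,\dots,n\}.
\end{equation}
The conclusions of~\cite{NCG} raise two questions: whether full rank can be achieved with fewer block columns than their construction uses, and which structural conditions govern higher moments.

\subsection{Structural averaged controllability index}

The first question asks for the following quantity.

\begin{definition}
The {\bf index} $\kappa(\G)$ is the least $N$ such that $\rank\C_N(A,B)=n$ for some $(A,B)\in\V(\G)$. If there is no such $N$, then $\kappa(\G):=\infty$.
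\end{definition}

For the discrete-time version of~\eqref{eq:ensemble}, the index is the least number of steps in which a compliant system can steer its average arbitrarily. We also ask how simple an optimal pair can be. The weights in~\cite{CG} are real powers of a continuous function, and those in~\cite{NCG} are built from partitions of a non-atomic measure space. We look for polynomials of low degree and for ensembles with few members.

\subsection{Structural accessibility of moments}

Throughout, $\Gamma$ is a finite set of nonzero multi-indices $\gamma\in\mathbb{Z}_{\ge0}^n$ that contains the unit vectors $e_1,\dots,e_n$. We write $z^\gamma:=\prod_iz_i^{\gamma_i}$ and $|\gamma|:=\sum_i\gamma_i$. The main example is $\Gamma_d:=\{\gamma\mid1\le|\gamma|\le d\}$. The moment vector of a profile $x$ is
\[
M(x):=\Big(\int x(\sigma)^\gamma\dd\mu\Big)_{\gamma\in\Gamma}.
\]
It lies in $\M:=\conv\{(z^\gamma)_{\gamma\in\Gamma}\mid z\in\R^n\}$. This set has nonempty interior, because $1$ and the monomials $z^\gamma$ are linearly independent. Control of the moments of a given ensemble is studied, in various senses, in~\cite{DHS,ZA,NZL}. Our concern is the structural question.

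\begin{definition}\label{def:acc}
A pair is {\bf $\Gamma$-accessible} if, for every initial profile and every $T>0$, the set of reachable vectors $M(x(T,\cdot))$ has nonempty interior in $\R^\Gamma$. The pattern $\G$ is {\bf structurally $\Gamma$-accessible} if $\V(\G)$ contains such a pair.
\end{definition}

The reachable averages form an affine subspace, so $\Gamma_1$-accessibility is the same as averaged controllability. For $\Gamma_2$, the definition asks that the mean and the covariance matrix jointly fill an open set. One could instead demand that all of $\inter\M$ be reachable from every initial profile. Proposition~\ref{prop:global} shows that, once second moments are included, this only leads back to structural ensemble controllability.

The results are stated in Section~\ref{sec:statements}. Necessity and sharpness are proved in Section~\ref{sec:necessary}, and sufficiency in Sections~\ref{sec:average} and~\ref{sec:moments}. Section~\ref{sec:comparison} contains consequences and examples, and the Appendix contains two standard lemmas.

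\section{Main Results and Proofs}

\subsection{Statements of the results}\label{sec:statements}

Consider the bipartite graph that joins each $i\in\{1,\dots,n\}$ to the elements of $W_N(i)$. Let $\nu_N$ be the size of a largest matching in this graph.

\begin{theorem}\label{thm:average}
Let $\G$ be any sparsity pattern, let $\delta:=\max\{1,n-2\}$, and suppose that $\supp\mu$ has at least $\delta+1$ points. Then $\rank\C_N\le\nu_N$ on $\V(\G)$, and every $(A,B)\in\V_\delta(\G)$ outside a proper algebraic subset satisfies
\[
\rank\C_N(A,B)=\nu_N\qquad\text{for all }N\ge1.
\]
In particular, $\kappa(\G)=\inf\{N\mid\nu_N=n\}$.
\end{theorem}

For every $n\ge3$, Proposition~\ref{prop:sharp} gives a pattern for which neither the degree $n-2$ nor the number $n-1$ of support points can be reduced.

For the second result, let $\Gamma(S):=\{\gamma\in\Gamma\mid\supp\gamma\subseteq S\}$. We call $\eta\in\inter\M$ \emph{admissible} if, for each $i$, some multiple $\gamma^{(i)}\in\Gamma$ of $e_i$ has $\eta_{\gamma^{(i)}}\ne0$. Almost every point of $\inter\M$ is admissible. If $\Gamma$ contains $2e_1,\dots,2e_n$, then all of them are.

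\begin{theorem}\label{thm:moments}
Let $\G$ be any sparsity pattern and let $\mu$ be non-atomic. The following are equivalent:
\begin{enumerate}
\item[(a)] $\G$ is structurally $\Gamma$-accessible;
\item[(b)] $|W(S)|\ge|\Gamma(S)|$ for all $S\subseteq\{1,\dots,n\}$;
\item[(c)] the $\Gamma$-accessible pairs contain an open dense subset of $\V(\G)$;
\item[(d)] for every admissible $\eta$, there is a compliant pair with polynomial entries such that, for every $T>0$, the moment vectors reachable at time $T$ from the zero profile contain a neighborhood of $\eta$.
\end{enumerate}
\end{theorem}

For the family $\Gamma_d$ of all moments up to order $d$, condition (b) becomes
\begin{equation}\label{eq:halld}
|W(S)|\ge\binom{|S|+d}{d}-1\qquad\text{for all }S\subseteq\{1,\dots,n\},
\end{equation}
and $d=1$ gives back~\eqref{eq:hall}. The proofs do not use Theorem~\ref{thm:NCG}.

Both proofs exploit the invariance of a pattern under $(A,B)\mapsto(DAD^{-1},DB)$ with $D$ diagonal. This symmetry is implicit in~\cite{GC}, whose matrix $A$ equals $\sigma DA_0D^{-1}$ for $D=\diag(\sigma^{i-1})$ and a $0$--$1$ matrix $A_0$. The plan of treating the entries of $\C_N$ as free parameters and then applying a matching argument comes from~\cite[Theorem~3.1]{NCG}, where it is carried out on the acyclic core with measurable weights.

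\subsection{On necessary conditions}\label{sec:necessary}

The solution of~\eqref{eq:ensemble} starting from the zero profile is
\begin{equation}\label{eq:series}
x_i(T,\sigma)=\sum_{(j,k)\in W(i)}w_{jk}\,(A^kB)_{ij}(\sigma),\qquad
w_{jk}:=\int_0^T\frac{(T-t)^k}{k!}u_j(t)\dd t .
\end{equation}

\begin{lemma}\label{lem:necessary}
Let $(A,B)\in\V(\G)$. Then $\rank\C_N(A,B)\le\nu_N$ for all $N$. If, for some $T>0$, the set of moment vectors reachable from the zero profile has nonempty interior, then condition (b) of Theorem~\ref{thm:moments} holds.
\end{lemma}

\begin{proof}
A nonzero $r\times r$ minor of $\C_N$ has a nonzero term in its permutation expansion, and this term gives a matching of size $r$.

Suppose that $|W(S)|<|\Gamma(S)|$. By~\eqref{eq:series}, the moments indexed by $\Gamma(S)$ are polynomials in the $|W(S)|$ numbers $w_{jk}$, $(j,k)\in W(S)$. The projection of the reachable set to $\R^{\Gamma(S)}$ thus has measure zero, so the reachable set has empty interior.
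\end{proof}

To prove sharpness, we use the star pattern from~\cite{GC}.

\begin{proposition}\label{prop:sharp}
Let $n\ge3$ and $m=1$, and let the edges of $\G$ be $(\beta_1,\alpha_1)$ and $(\alpha_1,\alpha_i)$ for $1\le i\le n$. Then $\nu_n=n$. However, no pair in $\V_{n-3}(\G)$ is averaged controllable, whatever $\mu$ is. If $|\supp\mu|\le n-2$, then no pair in $\V(\G)$ is averaged controllable.
\end{proposition}

\begin{proof}
Matching $i$ with $(1,i-1)$ shows that $\nu_n=n$. For $i\ge2$, we have $B_{i1}=0$ and $(A^kB)_{i1}=A_{i1}A_{11}^{k-1}B_{11}$ for $k\ge1$. In both situations, the $n-1$ functions $A_{21},\dots,A_{n1}$ are linearly dependent on $\supp\mu$. Hence the last $n-1$ rows of every $\C_N$ are linearly dependent.
\end{proof}

\subsection{Sufficiency for the average}\label{sec:average}

In this subsection, $\delta$ and $\mu$ are as in Theorem~\ref{thm:average}. We select at most $n$ columns and show that their structurally nonzero entries can be varied independently within $\V_\delta(\G)$.

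\subsubsection{A choice of columns}

Augmenting a matching along an alternating path leaves every matched column matched. We can therefore choose largest matchings for $N=1,2,\dots$ whose sets of matched columns are nested. These sets stabilize at a set $Z$ which can be matched into $\{1,\dots,n\}$ and satisfies
\begin{equation}\label{eq:Z}
|Z\cap I_N|=\nu_N\qquad\text{for all }N.
\end{equation}
If $Z=\varnothing$ there is nothing to prove, so assume that $Z\neq\varnothing$. Put
\[
Z^+:=\{(j,k)\in Z\mid k\ge1\},\qquad K_j:=\{k\mid(j,k)\in Z\}.
\]

\begin{lemma}\label{lem:Z}
The following hold:
\begin{enumerate}
\item[(i)] $|Z^+|\le\delta+1$;
\item[(ii)] $|K_j\setminus\{1\}|\le\delta+1$ for every $j$;
\item[(iii)] there are $r_1,\dots,r_m\in\{0,\dots,\delta\}$ such that the numbers $k\delta+r_j$, for $(j,k)\in Z^+$, are distinct.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Some input node has an outgoing edge, so $\nu_1\ge1$. By~\eqref{eq:Z}, $|Z^+|\le n-1\le\delta+1$.

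(ii) Otherwise $|K_j\setminus\{1\}|\ge\delta+2=\max\{3,n\}$. Since $|Z|\le n$, this forces $Z=\{j\}\times K_j$, $1\notin K_j$ and $|Z|\ge3$. Then $\nu_2\le1$ by~\eqref{eq:Z}. Let $O_k$ be the set of endpoints of the walks of length $k+1$ from $\beta_j$, so that $O_{k+1}$ is the set of out-neighbors of $O_k$. As $K_j$ contains some $k\ge2$, both $O_0$ and $O_1$ are nonempty. Since $\nu_2\le1$, they are the same singleton. Every $O_k$ then equals this singleton, so $Z$ cannot be matched. This is a contradiction.

(iii) Let $J$ be the set of inputs $j$ that occur in $Z^+$, and set $r_j:=0$ for $j\notin J$. If $|J|\le\delta$, give the $r_j$, $j\in J$, distinct values in $\{0,\dots,\delta-1\}$. Otherwise, (i) shows that $|J|=\delta+1$ and that each $j\in J$ occurs in exactly one element $(j,k_j)$ of $Z^+$. In that case, assign the values $0,1,\dots,\delta$ in order of nondecreasing $k_j$. The numbers $k_j\delta+r_j$ are then strictly increasing.
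\end{proof}

\subsubsection{A submersion at a monomial pair}

Let $\Omega:=\{(i,j,k)\mid(j,k)\in Z\cap W(i)\}$, and define the polynomial map
\[
\Phi:\V_\delta(\G)\to\R^\Omega,\qquad\Phi(A,B)_{ijk}:=\int(A^kB)_{ij}\dd\mu .
\]
Let $(A_0,B_0)$ be the constant compliant pair with weight $1$ on every edge, and let $b_j$ be the $j$th column of $B_0$. The number $(A_0^kb_j)_i$ counts walks, so it is positive exactly when $(j,k)\in W(i)$. With $s:=1+\sigma$, define a pair in $\V_\delta(\G)$ by
\[
\bar A:=s^\delta A_0,\qquad\bar B:=[\,s^{r_1}b_1\ \cdots\ s^{r_m}b_m\,].
\]

\begin{proposition}\label{prop:submersion}
The derivative of $\Phi$ at $(\bar A,\bar B)$ is surjective.
\end{proposition}

\begin{proof}
Let $\lambda\in\R^\Omega$ be orthogonal to the range of the derivative. For $(j,k)\in Z$, let $\lambda_{jk}\in\R^n$ have $i$th entry $\lambda_{ijk}$ if $(i,j,k)\in\Omega$, and $0$ otherwise. With $E_i:=e_ie_i^\top$, put
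\[
p_{ijk}:=\lambda_{jk}^\top E_iA_0^kb_j=(\lambda_{jk})_i\,(A_0^kb_j)_i .
\]
To prove that $\lambda=0$, it suffices to show that $p_{ijk}=0$ for all $i$ and all $(j,k)\in Z$. Below, $\psi$ is an arbitrary polynomial of degree at most $\delta$.

We first vary $A$. Let $Y$ be a constant matrix that vanishes wherever $A_0$ does, and let
\[
\Delta_k(Y):=\sum_{l=0}^{k-1}A_0^lYA_0^{k-1-l}.
\]
Differentiating $\Phi$ in the direction $(\psi Y,0)$ gives
\[
\sum_{(j,k)\in Z^+}\lambda_{jk}^\top\Delta_k(Y)b_j\int\psi\,s^{(k-1)\delta+r_j}\dd\mu=0 .
\]
By Lemma~\ref{lem:Z}(i) and (iii), this sum has at most $\delta+1$ terms, with distinct exponents. Lemma~\ref{lem:descartes} in the Appendix yields
\begin{equation}\label{eq:varyA}
\lambda_{jk}^\top\Delta_k(Y)b_j=0\qquad\text{for all }(j,k)\in Z^+.
\end{equation}

We use two choices of $Y$. Taking $Y=E_iA_0$ and $k=1$, we obtain
\begin{equation}\label{eq:k1}
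p_{ij1}=0\qquad\text{whenever }1\in K_j .
\end{equation}
For $Y=E_iA_0-A_0E_i$, the sum $\Delta_k(Y)$ telescopes to $E_iA_0^k-A_0^kE_i$. Thus
\begin{equation}\label{eq:commute}
p_{ijk}=\lambda_{jk}^\top A_0^kE_ib_j\qquad\text{for all }(j,k)\in Z,
\end{equation}
by~\eqref{eq:varyA} if $k\ge1$, and trivially if $k=0$.

We now vary the $j$th column of $B$ in the compliant direction $\psi E_ib_j$. In view of~\eqref{eq:commute} and~\eqref{eq:k1}, this gives
\[
0=\sum_{k\in K_j}\lambda_{jk}^\top A_0^kE_ib_j\int\psi\,s^{k\delta}\dd\mu
=\sum_{k\in K_j\setminus\{1\}}p_{ijk}\int\psi\,s^{k\delta}\dd\mu .
\]
The exponents are distinct because $\delta\ge1$. By Lemma~\ref{lem:Z}(ii) and Lemma~\ref{lem:descartes}, the remaining $p_{ijk}$ vanish as well.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:average}]
The upper bound is in Lemma~\ref{lem:necessary}. Regard $\R^\Omega$ as a space of $n\times|Z|$ matrices with prescribed zeros. Fix a matching of $Z$, and let $Q$ be the maximal minor on the matched rows. Then $Q$ is a nonzero polynomial on $\R^\Omega$. By Proposition~\ref{prop:submersion}, the image of $\Phi$ contains an open set, so the polynomial $Q\circ\Phi$ is nonzero too. Off its zero set, the columns indexed by $Z$ are linearly independent, and~\eqref{eq:Z} gives $\rank\C_N\ge\nu_N$ for all $N$.
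\end{proof}

\subsection{Sufficiency for higher moments}\label{sec:moments}

In this subsection, $\mu$ is non-atomic, condition (b) of Theorem~\ref{thm:moments} holds, and $\eta$ is admissible. Fix $N$ so large that
\begin{equation}\label{eq:hallN}
|W_N(S)|\ge|\Gamma(S)|\qquad\text{for all }S,
\end{equation}
and write $I:=I_N$. Since $e_i\in\Gamma$, every $W_N(i)$ is nonempty.

Let $\Theta$ be the vector space of \emph{constant} compliant pairs. For $\theta=(A,B)\in\Theta$ and $w\in\R^I$, define
\[
X(\theta,w):=\sum_{(j,k)\in I}w_{jk}A^kBe_j\in\R^n .
\]
For fixed $i$, the entries $(A^kB)_{ij}$ with $(j,k)\in W_N(i)$ are nonzero polynomials on $\Theta$. No two of them share a monomial, since a monomial determines both $k$ and the column $j$ of $B$. Therefore
\begin{equation}\label{eq:indep}
X_i(\cdot,w)\equiv0\quad\Longleftrightarrow\quad w\text{ vanishes on }W_N(i).
\end{equation}
For an invertible diagonal matrix $D$, let $D\cdot\theta:=(DAD^{-1},DB)\in\Theta$. Then
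\begin{equation}\label{eq:gauge}
X(D\cdot\theta,w)=DX(\theta,w).
\end{equation}

The Jacobian of the moments with respect to $w$ has one row for each $\gamma\in\Gamma$. Its entries need not be free parameters, so a matching argument does not apply directly. We first describe the linear constraints on each row, and then show that the rows can be chosen separately.

\subsubsection{The rows of the Jacobian}

\begin{lemma}\label{lem:factor}
There is a vector $\bar w\in\R^I$, with no zero entry, that has the following property. Suppose that $\gamma\in\Gamma$ and $v\in\R^I$ satisfy $v^\top\nabla_w(X^\gamma)(\theta,\bar w)=0$ for all $\theta\in\Theta$. Then there are numbers $t_i$, $i\in\supp\gamma$, such that $v=t_i\bar w$ on $W_N(i)$ and $\sum_i\gamma_it_i=0$.
\end{lemma}

\begin{proof}
The map $P_\gamma:w\mapsto X(\cdot,w)^\gamma$ is a polynomial map from $\R^I$ to a finite-dimensional space of polynomials on $\Theta$. The rank of its derivative attains its largest value on an open dense set. Choose $\bar w$, with no zero entry, in the intersection of these sets over $\gamma\in\Gamma$. By~\eqref{eq:indep}, $P_\gamma(\bar w)\ne0$.

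The hypothesis says that $v$ is in the kernel of the derivative of $P_\gamma$ at $\bar w$. By the constant rank theorem, there is a smooth curve $w(\varepsilon)$ with $w(0)=\bar w$, $w'(0)=v$ and $P_\gamma(w(\varepsilon))=P_\gamma(\bar w)$.

Let $i\in\supp\gamma$. Each $X_i(\cdot,w(\varepsilon))$ is a divisor of the nonzero polynomial $P_\gamma(\bar w)$. By unique factorization, there are only finitely many such divisors up to scalars. A continuous curve in a finite union of lines through the origin stays on one line if it avoids the origin. Hence $X_i(\cdot,w(\varepsilon))$ is a scalar multiple of $X_i(\cdot,\bar w)$ for all $\varepsilon$. Differentiating, we get $X_i(\cdot,v)=t_iX_i(\cdot,\bar w)$ for some $t_i$, and~\eqref{eq:indep} gives $v=t_i\bar w$ on $W_N(i)$.

Finally, the derivative of $P_\gamma$ at $\bar w$ in the direction $v$ now equals $(\sum_i\gamma_it_i)P_\gamma(\bar w)$. It follows that $\sum_i\gamma_it_i=0$.
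\end{proof}

Fix such a $\bar w$, and put
\[
\Psi_\gamma(\theta):=\nabla_w(X^\gamma)(\theta,\bar w)\in\R^I,\qquad L_\gamma:=\operatorname{span}\Psi_\gamma(\Theta).
\]
Euler's identity for homogeneous polynomials gives
\begin{equation}\label{eq:euler}
\bar w^\top\Psi_\gamma(\theta)=|\gamma|\,X(\theta,\bar w)^\gamma .
\end{equation}
The right-hand side is not identically zero, so
\[
H_\gamma:=\{\xi\in L_\gamma\mid\bar w^\top\xi=|\gamma|\,\eta_\gamma\}
\]
is an affine hyperplane of $L_\gamma$.

\begin{lemma}\label{lem:rado}
There are linearly independent vectors $\xi_\gamma\in H_\gamma$, $\gamma\in\Gamma$.
\end{lemma}

\begin{proof}
Rado's theorem~\cite{Ra} states that finitely many subsets of a finite-dimensional vector space have linearly independent representatives if and only if, for each $r$, any $r$ of them together span a space of dimension at least $r$. We check this condition for a subfamily $\Gamma'\subseteq\Gamma$. Put
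\[
S:=\bigcup_{\gamma\in\Gamma'}\supp\gamma,\qquad S_0:=\{i\in S\mid\gamma^{(i)}\notin\Gamma'\},
\]
where the $\gamma^{(i)}$ are as in the definition of admissibility.

Let $v\in\R^I$ be orthogonal to $H_\gamma$ for all $\gamma\in\Gamma'$. If $\eta_\gamma\ne0$, then $H_\gamma$ spans $L_\gamma$, and so $v\perp L_\gamma$. If $\eta_\gamma=0$, then $H_\gamma=L_\gamma\cap\bar w^\perp$, and so $v-t\bar w\perp L_\gamma$ for some $t\in\R$. Applying Lemma~\ref{lem:factor} in either case, we find that for each $i\in S$ there is a number $t_i$ with $v=t_i\bar w$ on $W_N(i)$. For $i\in S\setminus S_0$, the same lemma applied to $\gamma^{(i)}$ gives $t_i=0$.

Thus $v$ is determined by its entries outside $W_N(S)$ and by the numbers $t_i$, $i\in S_0$, which depend linearly on $v$. Taking orthogonal complements and using~\eqref{eq:hallN}, we get
\[
\dim\operatorname{span}\bigcup_{\gamma\in\Gamma'}H_\gamma\ \ge\ |W_N(S)|-|S_0|\ \ge\ |\Gamma(S)|-|S_0|\ \ge\ |\Gamma'| .
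\]
The last inequality holds because $\Gamma'$ and $\{\gamma^{(i)}\mid i\in S_0\}$ are disjoint subsets of $\Gamma(S)$.
\end{proof}

\subsubsection{Realization by an ensemble}

For a bounded measurable function $\vartheta:\Sigma\to\Theta$, define the polynomial map
\[
F_\vartheta:\R^I\to\R^\Gamma,\qquad F_\vartheta(w):=M\big(X(\vartheta(\cdot),w)\big).
\]
Among the polynomial maps $\R^I\to\R^\Gamma$ of degree at most $\max_{\gamma\in\Gamma}|\gamma|$, let $\U$ consist of those that take the value $\eta$ at some point where their derivative is surjective. By the implicit function theorem, with the coefficients as parameters, $\U$ is open.

\begin{proposition}\label{prop:realize}
There is a pair $\vartheta\in\V(\G)$ with polynomial entries such that $F_\vartheta\in\U$.
\end{proposition}

\begin{proof}
Let $L:=\prod_{\gamma\in\Gamma}L_\gamma$, let $\Psi:=(\Psi_\gamma)_{\gamma\in\Gamma}:\Theta\to L$, and let $\K:=\conv\Psi(\Theta)$.

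We claim that $\K$ has nonempty interior in $L$. Suppose that linear functionals $f_\gamma$ on $L_\gamma$ and a constant $c$ satisfy $\sum_\gamma f_\gamma(\Psi_\gamma(\theta))=c$ for all $\theta$. Replacing $\theta$ by $\diag(z)\cdot\theta$ and using~\eqref{eq:gauge}, we obtain
\[
\sum_{\gamma\in\Gamma}z^\gamma f_\gamma(\Psi_\gamma(\theta))=c\qquad\text{for all }z\in(\R\setminus\{0\})^n .
\]
The $z^\gamma$ are distinct nonconstant monomials. Hence $f_\gamma(\Psi_\gamma(\theta))=0$ for all $\gamma$ and $\theta$, which means that every $f_\gamma$ is zero. So $\K$ lies in no affine hyperplane of $L$, and the claim follows.

Define a linear surjection $\pi:L\to\R^\Gamma$ by $\pi(\xi)_\gamma:=\bar w^\top\xi_\gamma/|\gamma|$. By~\eqref{eq:euler}, $\pi(\Psi(\theta))=(X(\theta,\bar w)^\gamma)_\gamma$. By~\eqref{eq:indep}, there is a $\theta$ for which $X(\theta,\bar w)$ has no zero entry. By~\eqref{eq:gauge}, the map $X(\cdot,\bar w)$ then takes every value in $(\R\setminus\{0\})^n$. Consequently, the closure of the convex set $\pi(\K)$ contains $\M$. A convex set and its closure have the same interior, and linear maps commute with taking relative interiors of convex sets~\cite[Theorems~6.3 and~6.6]{Ro}. Therefore
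\[
\eta\in\inter\M\subseteq\inter\pi(\K)=\pi(\inter\K).
\]

It follows that $\inter\K$ meets the affine space $\pi^{-1}(\eta)=\prod_\gamma H_\gamma$ in a nonempty relatively open set. Regard the elements of this affine space as $\Gamma\times I$ matrices. By Lemma~\ref{lem:rado}, some minor of order $|\Gamma|$ is a nonzero polynomial on it. Hence there is a matrix $\xi\in\K$ of full row rank with $\pi(\xi)=\eta$.

Write $\xi=\sum_lq_l\Psi(\theta_l)$ as a finite convex combination. Since $\mu$ is non-atomic, we can split $\Sigma$ into intervals of masses $q_l$. Let $\vartheta_0$ equal $\theta_l$ on the $l$th interval. Then $F_{\vartheta_0}(\bar w)=\pi(\xi)=\eta$, and the Jacobian of $F_{\vartheta_0}$ at $\bar w$ is $\xi$. Thus $F_{\vartheta_0}\in\U$.

By the Weierstrass theorem, the step function $\vartheta_0$ is the limit, off a finite set, of a uniformly bounded sequence of polynomial maps $\vartheta_h:\Sigma\to\Theta$. The coefficients of $F_\vartheta$ are integrals of fixed polynomials in $\vartheta(\sigma)$. By dominated convergence, $F_{\vartheta_h}\to F_{\vartheta_0}$, and so $F_{\vartheta_h}\in\U$ for large $h$.
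\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:moments}]
Clearly (c) implies (a). By Lemma~\ref{lem:necessary}, each of (a) and (d) implies (b). We assume (b) and prove (d) and (c).

For $\vartheta=(A,B)\in\V(\G)$ and $T>0$, let $R_T$ be the vector space of profiles reachable from zero at time $T$. By Lemma~\ref{lem:dense}, the linear map $w\mapsto X(\vartheta(\cdot),w)$ is a limit of linear maps $\Lambda:\R^I\to R_T$. The polynomial maps $M\circ\Lambda$ then converge to $F_\vartheta$.

Take for $\vartheta$ the pair $\vartheta_*$ given by Proposition~\ref{prop:realize}. Since $\U$ is open, some $M\circ\Lambda$ belongs to $\U$. Its image consists of reachable moment vectors and contains a neighborhood of $\eta$. This proves (d).

For (c), fix a point $w_*$ and a minor of order $|\Gamma|$ of the Jacobian of $F_{\vartheta_*}$ that is nonzero at $w_*$. Let $g(\vartheta)$ be the same minor for $F_\vartheta$, evaluated at $w_*$. The function $g$ is continuous on $\V(\G)$, and it is a nonzero polynomial on every line through $\vartheta_*$. As in~\cite[Proposition~2]{CG}, the set $\{g\ne0\}$ is therefore open and dense.

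Let $g(\vartheta)\ne0$, and fix $T>0$ and an initial profile $x_0$. Choose $\Lambda$ so that our minor of the Jacobian of $M\circ\Lambda$ is nonzero at $w_*$. All values of the map
\[
\widetilde F(w):=M\big(e^{TA}x_0+\Lambda w\big)
\]
are reachable from $x_0$ at time $T$. Its component $\widetilde F_\gamma$ has degree at most $|\gamma|$, and its homogeneous part of degree $|\gamma|$ is $M_\gamma\circ\Lambda$. Hence the homogeneous part of degree $\sum_\gamma(|\gamma|-1)$ of our minor for $\widetilde F$ is the minor for $M\circ\Lambda$, which is nonzero. So $\widetilde F$ has a surjective derivative at some point, and its image has nonempty interior. The pair $\vartheta$ is thus $\Gamma$-accessible.
\end{proof}

\subsection{Comparisons and examples}\label{sec:comparison}

We first note that the index can be computed efficiently.

\begin{corollary}
For $\mu$ as in Theorem~\ref{thm:average}, $\G$ is structurally averaged controllable if and only if~\eqref{eq:hall} holds. In that case $\kappa(\G)\le n^2+n$, so $\kappa(\G)$ can be found in polynomial time by bipartite matching.
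\end{corollary}

\begin{proof}
Necessity follows from Lemma~\ref{lem:necessary}. Assume~\eqref{eq:hall}, and let $N:=n^2+n$. If $W(i)$ is finite, then every walk from an input node to $\alpha_i$ is a path, so $W_N(i)=W(i)$. Otherwise, some such walk of length at most $2n-1$ meets a cycle. Inserting $0,\dots,n-1$ turns around that cycle shows that $|W_N(i)|\ge n$. Hence $|W_N(S)|\ge|S|$ for all $S$. By Hall's theorem $\nu_N=n$, and Theorem~\ref{thm:average} applies.
\end{proof}

\begin{example}
The index can be of order $n^2$. For $2\le\ell<n$, take the cycle $\alpha_1\alpha_2\cdots\alpha_\ell\alpha_1$, the edge $(\beta_1,\alpha_1)$, and the edges $(\alpha_1,\alpha_i)$ for $i>\ell$. The $n-\ell+1$ nodes $\alpha_2,\alpha_{\ell+1},\dots,\alpha_n$ can use exactly the columns with $k\equiv1\pmod\ell$. Every other $\alpha_i$ can use $k=i-1$. By Theorem~\ref{thm:average}, $\kappa(\G)=\ell(n-\ell)+2$.
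\end{example}

\begin{example}
Let $n=3$, let all $m$ input nodes point to $\alpha_1$, and add the edges $(\alpha_1,\alpha_2)$ and $(\alpha_1,\alpha_3)$. Condition~\eqref{eq:halld} reduces to
\[
m\ge\binom{d+2}{2}-1\qquad\text{and}\qquad2m\ge\binom{d+3}{3}-1 .
\]
For non-atomic $\mu$, the least number of inputs for structural $\Gamma_d$-accessibility is therefore $2$, $5$ and $10$ for $d=1$, $2$ and $3$, respectively.
\end{example}

The condition simplifies once the order exceeds the number of inputs. For a single input, this happens as soon as the covariance is included.

\begin{corollary}\label{cor:all}
Let $\mu$ be non-atomic and $d>m$. Then $\G$ is structurally $\Gamma_d$-accessible if and only if every state node can be reached from an input node and the core contains no state node. In that case, a dense set of pairs in $\V(\G)$ is $\Gamma$-accessible for all $\Gamma$ simultaneously.
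\end{corollary}

\begin{proof}
Condition~\eqref{eq:halld} makes every $W(i)$ nonempty. The core is acyclic and contains the in-neighbors of its nodes. If it contains a state node, it thus contains an $\alpha_i$ whose in-neighbors are all input nodes. Then $|W(i)|\le m<d$, which violates~\eqref{eq:halld}.

Conversely, the stated condition makes every $W(i)$ infinite, so (b) holds for every $\Gamma$. There are countably many $\Gamma$, and the last claim follows from (c) and Baire's theorem.
\end{proof}

Let us return to the patterns of~\cite[Theorem~2.11]{GC}. Under (R), number the state nodes in order of depth in the tree. Then $W(i)$ contains $(1,k)$ for all $k\ge i-1$. For Lebesgue measure, (R) alone thus gives $\kappa(\G)=n$, attained by generic polynomials of degree at most $\max\{1,n-2\}$. It also gives structural accessibility of the moments of every order.

Finally, we treat the global variant of Definition~\ref{def:acc}. A pair is \emph{$\mathrm{L}^p$-controllable} if, in any time $T>0$, any continuous profile can be steered arbitrarily close to any other in the $\mathrm{L}^p$-norm. We use the following theorem of Chen~\cite{C}, quoted in~\cite[Section~1.2]{GC}. For each $1\le p\le\infty$, the space $\V(\G)$ contains an $\mathrm{L}^p$-controllable pair if and only if every state node can be reached from an input node and the state nodes can be covered by disjoint cycles. Such patterns are called \emph{structurally ensemble controllable}.

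\begin{proposition}\label{prop:global}
Let $\mu$ be Lebesgue measure, and let $\Gamma$ contain $2e_1,\dots,2e_n$. Some pair in $\V(\G)$ can reach every point of $\inter\M$, from every initial profile and in every time $T>0$, if and only if $\G$ is structurally ensemble controllable.
\end{proposition}

\begin{proof}
Suppose that $(A,B)$ is such a pair. The point $0\in\M$ is a limit of interior points, and $\|x\|_{\mathrm{L}^2}^2=\sum_iM_{2e_i}(x)$. So every profile can be steered arbitrarily close to zero in $\mathrm{L}^2$. An input that steers $x_0-e^{-TA}x^*$ close to zero steers $x_0$ close to $x^*$. Hence the pair is $\mathrm{L}^2$-controllable.

Conversely, take an $\mathrm{L}^\infty$-controllable pair, and let $\eta\in\inter\M$, which is admissible. Every $W(i)$ is infinite. Proposition~\ref{prop:realize} therefore provides a linear map $\Lambda_0$ from $\R^I$ to the continuous profiles with $M\circ\Lambda_0\in\U$. The profiles that our pair reaches from $x_0$ at time $T$ form a uniformly dense affine subspace. So $\Lambda_0$ is a limit of affine maps $\Lambda$ into this subspace. As $\U$ is open, some $M\circ\Lambda$ takes the value $\eta$.
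\end{proof}

\section{Conclusions}

We have determined the largest rank that a sparsity pattern allows for each truncation of the averaged controllability matrix. For $n\ge3$, it is attained with polynomials of degree at most $n-2$ and with $n-1$ individual systems. For non-atomic distributions, we have also characterized the patterns that allow accessibility of a finite family of moments containing the means. Our bounds on the degree and on the ensemble size are sharp over all patterns, but we have not found their optimal values for an individual pattern. The conjecture of~\cite{GC} on Hilbert matrices with zero entries is neither used nor settled here.

\appendix

\section{Two auxiliary lemmas}

The first lemma is a standard property of Chebyshev systems. As before, $s=1+\sigma$.

\begin{lemma}\label{lem:descartes}
Suppose that $\supp\mu$ has at least $\delta+1$ points. Let $g$ be a polynomial in $s$ with at most $\delta+1$ nonzero coefficients. If $\int\psi g\dd\mu=0$ for all polynomials $\psi$ of degree at most $\delta$, then $g=0$.
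\end{lemma}

\begin{proof}
Suppose that $g\ne0$. By Descartes' rule of signs, $g$ has at most $\delta$ roots in $s>0$, counted with multiplicity. Let $\psi$ be the monic polynomial in $s$ with exactly these roots. Then $\psi g$ does not change sign on $s>0$, and it is nonzero at some point of $\supp\mu$. Hence $\int\psi g\dd\mu\ne0$.
\end{proof}

The second lemma goes back to Triggiani~\cite{T}.

\begin{lemma}\label{lem:dense}
For every continuous pair and every $T>0$, each function $A^kBe_j$ lies in the uniform closure of the space $R_T$ of profiles reachable from zero at time $T$.
\end{lemma}

\begin{proof}
Inputs of unit mass concentrated near time $T-\tau$ show that $e^{\tau A}Be_j$ lies in the closure of $R_T$ for $0\le\tau\le T$. This curve is smooth in $\tau$ for the uniform norm. Its derivatives at $\tau=0$, which are the functions $A^kBe_j$, lie in the same closed subspace.
\end{proof}

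Together with~\eqref{eq:series}, this lemma shows that the averages reachable from zero form the span of the columns of the matrices $\int A^kB\dd\mu$, $k\ge0$. Zuazua's rank criterion therefore holds for every $\mu$ considered in this paper.

\end{document}
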